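\documentclass[twocolumn,amsmath,amssymb,aps]{revtex4}
\usepackage{bm}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Var}{{\rm Var}}
\newcommand{\sech}{\mathop{\rm sech}\nolimits}
\newcommand{\erfc}{\mathop{\rm erfc}\nolimits}
\newcommand{\artanh}{\mathop{\rm artanh}\nolimits}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\R}{\mathcal{R}}

\begin{document}

\title{How much can short-time estimators overestimate entropy production?\\ The optimal uncertainty relation for time-antisymmetric observables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Estimators based on the short-time thermodynamic uncertainty relation (TUR) are evaluated on snapshots taken at a finite interval $\tau$. The observable they optimize is then antisymmetric under time reversal, but in general it is not a current, so the TUR does not apply. We determine how far such an estimator can exceed the entropy production rate $\sigma$. To this end we prove the optimal TUR for arbitrary time-antisymmetric observables of a stationary continuous-time Markov process with even variables. The squared mean over the variance is at most an explicit function $\R(\sigma\tau)$, which is attained by Brownian motion with constant drift. It grows as $\sqrt{\sigma\tau/\pi}\,e^{\sigma\tau/4}$, whereas the best bound implied by the fluctuation theorem grows as $e^{\sigma\tau}/4$. We also show that every current is nonpositive with probability at least $\frac12\erfc(\sqrt{\sigma\tau}/2)$. For finite jump processes with bidirectional transitions, both results hold from any positive initial distribution with the initial value of $\sigma$, and the optimized short-time TUR yields a second optimal bound valid at all times. With unlimited data, the worst-case ratio of the estimate to $\sigma$ is exactly $2\R(\sigma\tau)/(\sigma\tau)=1+(\sigma\tau)^2/6+\cdots$. The midpoint estimator approaches this ratio in a driven Mexican-hat potential, but never overestimates for stationary linear Langevin dynamics.
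\end{abstract}

\maketitle

\section{Introduction}

Stochastic thermodynamics assigns an entropy production to fluctuating trajectories \cite{Seifert2012}, and inferring its mean from data has become one of the main tasks of the field \cite{Seifert2025}. A widely used tool is the thermodynamic uncertainty relation (TUR) \cite{Barato2015,Gingrich2016,Pietzonka2017,Horowitz2017}. For a current $J$ accumulated over a time $\tau$ in the steady state of a jump process or of overdamped Langevin dynamics, it reads
\begin{equation}
\frac{\av{J}^2}{\Var(J)}\le\frac{\Sigma}{2},\qquad \Sigma:=\sigma\tau,
\label{eq:TUR}
\end{equation}
where $\sigma$ is the entropy production rate and $k_B=1$.

Maximizing the left-hand side over currents gives an estimator of $\sigma$, which becomes exact for Langevin dynamics as $\tau\to0$ \cite{Manikandan2020,Otsubo2020,Vu2020}. Otsubo, Ito, Dechant and Sagawa \cite{Otsubo2020} carry out the maximization by machine learning. Their data are snapshots, so they replace the current by a function of two consecutive snapshots. They use the midpoint rule for Langevin dynamics and an interpolating shortest path for jump processes. At a finite sampling interval, these functions still change sign under time reversal, but in general they are not currents of the underlying trajectory. We ask whether the learner can exploit this difference to report more entropy production than there is, and by how much.

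This leads to a general question: how precise can an arbitrary time-antisymmetric observable of a Markov process be? Nonlinear observables are known to violate Eq.~(\ref{eq:TUR}) \cite{Hasegawa2019}, and the exact fluctuation-response theory of Ref.~\cite{Vu2026} concerns additive observables. The general bounds come from the fluctuation theorem \cite{Hasegawa2019,Timpanaro2019,Falasco2020,Ray2023}. If $s_*\tanh(s_*/2)=\Sigma$ with $s_*\ge 0$, the best of them in terms of $\Sigma$ are
\begin{equation}
\frac{\av{J}^2}{\Var(J)}\le\sinh^2\frac{s_*}{2},\qquad
P(J\le0)\ge\frac{1}{1+e^{s_*}}.
\label{eq:FT}
\end{equation}
The first is due to Timpanaro {\it et al.} \cite{Timpanaro2019}. For the second see Refs.~\cite{Merhav2010,Salazar2021,Indo2025}. Both are saturated by two-point distributions, so they cannot be improved without using the dynamics.

Here we find the optimal replacements of Eq.~(\ref{eq:FT}) for stationary continuous-time Markov processes whose variables are even under time reversal:
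\begin{equation}
\frac{\av{J}^2}{\Var(J)}\le\R(\Sigma),\qquad
P(J\le0)\ge\varepsilon(\Sigma),
\label{eq:main}
\end{equation}
where
\begin{align}
\R(\Sigma)&:=\frac1{M(\Sigma)}-1,\qquad
\varepsilon(\Sigma):=\frac12\erfc\frac{\sqrt\Sigma}{2},\\
M(\Sigma)&:=\int_{-\infty}^\infty\frac{e^{-(\lambda^2+1/4)\Sigma}}{\cosh\pi\lambda}\,d\lambda .
\end{align}
Both are attained at every $\Sigma>0$ when the entropy production is Gaussian. For large $\Sigma$, they replace the exponent $\Sigma$ of Eq.~(\ref{eq:FT}) by $\Sigma/4$. For finite jump processes with bidirectional transitions, stationarity is not needed. For these processes we also answer a question raised in Ref.~\cite{Otsubo2020}, namely what the optimized short-time TUR measures when it falls short of $\sigma$.

The closest earlier result is the parabolic bound on the generating function of currents at real counting fields \cite{Gingrich2016,Pietzonka2017,Horowitz2017,Dechant2021}. It contains the exponent $1/4$ at the level of large deviations. Our proof needs a bound at complex counting fields, on the line where the symmetry of Kurchan \cite{Kurchan1998} and of Lebowitz and Spohn \cite{Lebowitz1999} makes the tilted evolution self-adjoint.

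We then return to the estimators. Although they see only two snapshots, both of them come arbitrarily close to $\R(\Sigma)$ in suitable systems. This determines their worst-case overestimation and the best correction that restores a lower bound.

Section~\ref{sec:tur} proves the uncertainty relations. Section~\ref{sec:est} states their consequences for the estimators, and Sec.~\ref{sec:models} analyzes three models to complete the proof. Section~\ref{sec:conc} contains concluding remarks, and the Appendix collects properties of $\R$.

\section{Thermodynamic uncertainty relation for time-antisymmetric observables}
\label{sec:tur}

We begin with the setting and the main relation. We then prove it, and finally derive a second relation for jump processes.

\subsection{Setting and main relation}

Let $x_t$ be a time-homogeneous Markov process on a Polish space with initial distribution $p$. We assume that its paths are right-continuous with left limits, and that a jump at any given time has probability zero. We write $\Gamma=(x_t)_{0\le t\le\tau}$ for a trajectory and $\Gamma^\dagger$ for the right-continuous version of $(x_{\tau-t})_{0\le t\le\tau}$. Their laws are $P$ and $P^\dagger$, and $\av{\cdot}$ is the average under $P$. An observable is a real function $J(\Gamma)$ with $\av{J^2}<\infty$. It is {\it antisymmetric} if $J(\Gamma^\dagger)=-J(\Gamma)$. It may be nonlinear, and it may depend on only some of the variables or times.

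Let $I_h$ be the Kullback-Leibler divergence of the law of $(x_0,x_h)$ from that of $(x_h,x_0)$. The only property of the entropy production rate that we need is
\begin{equation}
\limsup_{h\to0}\frac{I_h}{h}\le\sigma<\infty .
\label{eq:H}
\end{equation}
It holds in the following two cases.

(A) {\it Steady states.} For stationary jump processes and overdamped Langevin dynamics, the standard path-space formula states that the divergence between the forward and reversed path laws on $[0,h]$ equals $\sigma h$ \cite{Seifert2012,Seifert2025,DaCosta2023}. For a general stationary process we take this as the definition of $\sigma$. We assume that $\sigma$ is finite. Keeping only the endpoints gives
\begin{equation}
I_h\le\sigma h\qquad(h>0).
\label{eq:dpi}
\end{equation}

(B) {\it Finite jump processes, not necessarily stationary.} Suppose that $p(y)>0$ for all states, and that the rates satisfy $r(y,z)>0$ if and only if $r(z,y)>0$. For each edge $y<z$ we put $a=p(y)r(y,z)$, $b=p(z)r(z,y)$ and $F(y,z)=-F(z,y)=\ln(a/b)$. A pair of states at graph distance $k\ge2$ has transition probabilities of exact order $h^k$ in both directions, so it contributes $O(h^2)$ to $I_h$. Hence
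\begin{equation}
\lim_{h\to0}\frac{I_h}h=\sum_{y<z}(a-b)\ln\frac ab=:\sigma ,
\end{equation}
which is the entropy production rate at the initial time. Sums over $y<z$ always run over edges.

\begin{theorem}
\label{thm:main}
Assume Eq.~(\ref{eq:H}), let $\tau>0$, and put $\Sigma=\sigma\tau$.

(i) Every antisymmetric observable satisfies
\begin{equation}
\av{J}^2\le\R(\Sigma)\,\Var(J).
\label{eq:thm1}
\end{equation}

(ii) Every observable with $J(\Gamma)J(\Gamma^\dagger)\le0$, in particular every antisymmetric one, satisfies
\begin{equation}
P(J\le0)\ge\varepsilon(\Sigma),\quad
\av{J}^2\le\frac{1-\varepsilon(\Sigma)}{\varepsilon(\Sigma)}\Var(J).
\label{eq:thm1b}
\end{equation}

(iii) For every $\Sigma>0$, each of these three inequalities is saturated by a nonconstant observable of stationary Brownian motion with constant drift on a ring.
\end{theorem}

The class of observables in (ii) was introduced by Indo and Hasegawa \cite{Indo2025}, who obtained the constant $e^{s_*}$ in place of $(1-\varepsilon)/\varepsilon$ from the fluctuation theorem. We show in the Appendix that
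\begin{gather}
\frac\Sigma2<\R(\Sigma)<\sinh^2\frac{s_*}2\qquad(\Sigma>0),\label{eq:R1}\\
\R(\Sigma)=\frac\Sigma2+\frac{\Sigma^3}{12}+O(\Sigma^4),\label{eq:R2}\\
\sqrt{\frac\Sigma\pi}\,e^{\Sigma/4}\le1+\R(\Sigma)\le\sqrt{1+\frac\Sigma2}\;e^{\Sigma/4}.\label{eq:R3}
\end{gather}
The left inequality in Eq.~(\ref{eq:R3}) is asymptotically an equality as $\Sigma\to\infty$.

\subsection{Proof of the main relation}

The following definitions apply to any probability measure $P$ on a space with an involution $\dagger$. We will use them for trajectories, for finite sequences of snapshots, and for the real line with $s^\dagger=-s$. Put
\begin{equation}
\bar P:=\frac{P+P^\dagger}2,\quad u:=\frac{dP}{d\bar P}-1,\quad S:=2\artanh u .
\end{equation}
Then $u$ is antisymmetric with values in $[-1,1]$, and $S=\ln(dP/dP^\dagger)$. For stationary trajectories, $S$ is the stochastic entropy production. For real $\lambda$ we define
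\begin{equation}
\phi(\lambda):=\int\sqrt{1-u^2}\,\cos(\lambda S)\,d\bar P,
\label{eq:phi}
\end{equation}
where the integrand is zero if $|u|=1$. If $P$ and $P^\dagger$ are equivalent, then $e^{-S/2}dP=\sqrt{1-u^2}\,d\bar P$ is invariant under $\dagger$, and so
\begin{equation}
\phi(\lambda)=\av{e^{-\zeta S}},\qquad\zeta:=\tfrac12+i\lambda .
\label{eq:phi2}
\end{equation}

The first lemma expresses both optimization problems as positive averages of $\phi$. The optimality of $J=\tanh(S/2)$ is known \cite{Falasco2020,Ray2023}. The Fourier kernels are familiar from Hilbert space embeddings of divergences \cite{Fuglede2005,Vedaldi2012}.

\begin{lemma}
\label{lem:fourier}
Let
\begin{equation}
V:=\int\frac{\phi(\lambda)}{\cosh\pi\lambda}\,d\lambda,\qquad
\mathcal E:=\frac1{4\pi}\int\frac{\phi(\lambda)}{\lambda^2+\frac14}\,d\lambda .
\label{eq:VE}
\end{equation}
Every antisymmetric observable satisfies $\av J^2\le(1-V)\av{J^2}$, and $\av u=\av{u^2}=1-V$. Every event $\Omega$ disjoint from $\Omega^\dagger$ satisfies $P(\Omega)\le1-\mathcal E$. Moreover, $\mathcal E=P(S<0)+\frac12P(S=0)$.
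\end{lemma}

\begin{proof}
We use the Fourier integrals
\begin{equation}
\sech\frac s2=\int\frac{\cos\lambda s}{\cosh\pi\lambda}d\lambda,\quad
e^{-|s|/2}=\int\frac{\cos\lambda s}{\lambda^2+\frac14}\frac{d\lambda}{2\pi}.
\label{eq:kernels}
\end{equation}
Since $\sech(S/2)=\sqrt{1-u^2}$ and $\sqrt{1-u^2}\,e^{-|S|/2}=1-|u|$, Fubini's theorem gives
\begin{equation}
V=\int(1-u^2)\,d\bar P,\qquad\mathcal E=\frac12\int(1-|u|)\,d\bar P .
\end{equation}
For antisymmetric $J$, we have $\av J=\int Ju\,d\bar P$ and $\av{J^2}=\int J^2d\bar P$. The first assertions follow from the Cauchy-Schwarz inequality and from the choice $J=u$.

If $\Omega$ and $\Omega^\dagger$ are disjoint, then $\bar P(\Omega)\le\frac12$. Therefore
\begin{equation}
P(\Omega)=\bar P(\Omega)+\int_\Omega u\,d\bar P\le\frac12+\frac12\int|u|\,d\bar P,
\end{equation}
and the right-hand side is $1-\mathcal E$. The last assertion follows from $P(S<0)=\frac12\int_{u\ne0}(1-|u|)\,d\bar P$ and $P(S=0)=\bar P(u=0)$.
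\end{proof}

We apply this first to a Gaussian variable $Y$ with mean $\Sigma$ and variance $2\Sigma$. Here $S=Y$, and Eq.~(\ref{eq:phi2}) gives $\phi(\lambda)=e^{-(\lambda^2+1/4)\Sigma}$. Thus
\begin{gather}
V=M(\Sigma),\qquad \mathcal E=P(Y<0)=\varepsilon(\Sigma),\label{eq:gauss1}\\
\frac{\av{\tanh(Y/2)}^2}{\Var(\tanh(Y/2))}=\R(\Sigma).\label{eq:gauss2}
\end{gather}
Our goal is to show that the function $\phi$ of a Markov process lies above this Gaussian one at every $\lambda$. The next lemma does so to first order in the divergence.

\begin{lemma}
\label{lem:onestep}
If the divergence $I$ of $P$ from $P^\dagger$ is finite, then $P$ and $P^\dagger$ are equivalent and
\begin{equation}
\phi(\lambda)\ge1-(\lambda^2+\tfrac14)I .
\end{equation}
\end{lemma}

\begin{proof}
Finiteness gives $P\ll P^\dagger$, and applying $\dagger$ gives the converse. Put $dQ=\sqrt{1-u^2}\,d\bar P$, so that $d\bar P=\cosh(S/2)\,dQ$. Then
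\begin{align}
I&=\int S\sinh(S/2)\,dQ,\\
1-\phi(\lambda)&=\int[\cosh(S/2)-\cos\lambda S]\,dQ .
\end{align}
It remains to add the two inequalities
\begin{align}
\cosh\frac s2-1&=\sinh\frac s2\tanh\frac s4\le\frac s4\sinh\frac s2,\\
1-\cos\lambda s&\le\frac{\lambda^2s^2}2\le\lambda^2s\sinh\frac s2
\end{align}
and to integrate.
\end{proof}

The Markov property enters through the following comparison with independent steps. Let $\phi_{N,h}$ be the function (\ref{eq:phi}) of the sequence $(x_0,x_h,\dots,x_{Nh})$, where $\dagger$ reverses the order.

\begin{lemma}
\label{lem:markov}
If $I_h<\infty$ and $N$ is even, then $\phi_{N,h}(\lambda)\ge\phi_{1,h}(\lambda)^N$ for all real $\lambda$.
\end{lemma}

\begin{proof}
Let $K$ be the transition kernel over the time $h$. By Lemma~\ref{lem:onestep}, there is a finite function $s(x,y)=-s(y,x)$ such that
\begin{equation}
e^{-s(x,y)}p(dx)K(x,dy)=p(dy)K(y,dx).
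\label{eq:flip}
\end{equation}
In particular, the law of $x_h$ is equivalent to $p$. The kernels below therefore act on functions defined $p$-almost everywhere.

Each application of Eq.~(\ref{eq:flip}) reverses one kernel and moves the factor $p$ one step forward. After $N$ applications we obtain
\begin{multline}
p(dy_0)\prod_{k=1}^Ne^{-s(y_{k-1},y_k)}K(y_{k-1},dy_k)\\
=p(dy_N)\prod_{k=1}^NK(y_k,dy_{k-1}).
\end{multline}
The right-hand side is the law of the reversed sequence. Hence $S=\sum_ks(y_{k-1},y_k)$, whether or not $p$ is stationary.

On the complex space $L^2(p)$, with inner product $(f,g)=\int\bar fg\,dp$, define
\begin{equation}
Tg(x):=\int K(x,dy)\,e^{-\zeta s(x,y)}g(y).
\end{equation}
We have $|Tg(x)|^2\le\int K(x,dy)e^{-s(x,y)}|g(y)|^2$, so Eq.~(\ref{eq:flip}) gives $\|Tg\|\le\|g\|$. By the same equation, the measure $Q(dx,dy)=e^{-s(x,y)/2}p(dx)K(x,dy)$ is symmetric in $x$ and $y$. Since
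\begin{equation}
(f,Tg)=\int\overline{f(x)}\,g(y)\,e^{-i\lambda s(x,y)}Q(dx,dy)
\end{equation}
and $s$ is antisymmetric, $T$ is self-adjoint.

Let $\nu$ be the spectral measure of $T$ in the unit vector $1$. It is a probability measure on $[-1,1]$. By Eq.~(\ref{eq:phi2}) and the Markov property,
\begin{equation}
\phi_{N,h}(\lambda)=(1,T^N1)=\int t^N\nu(dt)
\end{equation}
for every $N\ge1$. For even $N$ the function $t^N$ is convex, and Jensen's inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\lambda$ and $\sigma'>\sigma$. Take $N=2^n$ and $h=\tau/N$. For large $n$, we have $I_h\le\sigma'h$ and $(\lambda^2+\frac14)\sigma'h<1$. Lemmas~\ref{lem:onestep} and \ref{lem:markov} then give
\begin{equation}
\phi_{N,h}(\lambda)\ge\left[1-(\lambda^2+\tfrac14)\frac{\sigma'\tau}N\right]^N .
\end{equation}

There are almost surely no jumps at the sampling times, so sampling commutes with time reversal. The function $u_n$ of the sampled sequence is therefore the conditional expectation under $\bar P$ of the function $u$ of the full trajectory. The dyadic grids are nested and generate the $\sigma$-field of trajectories. By martingale convergence, $u_n\to u$ almost surely under $\bar P$. The integrand of Eq.~(\ref{eq:phi}) is a bounded continuous function of $u\in[-1,1]$, so $\phi_{N,h}(\lambda)\to\phi(\lambda)$. Letting $n\to\infty$ and then $\sigma'\to\sigma$, we obtain
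\begin{equation}
\phi(\lambda)\ge e^{-(\lambda^2+1/4)\Sigma}\qquad\text{for all real }\lambda .
\label{eq:key}
\end{equation}

Both weights in Eq.~(\ref{eq:VE}) are positive. Comparison with Eq.~(\ref{eq:gauss1}) gives $V\ge M(\Sigma)$ and $\mathcal E\ge\varepsilon(\Sigma)$. By Lemma~\ref{lem:fourier}, $\av J^2\le[1-M(\Sigma)]\av{J^2}$ for antisymmetric $J$, which is (i).

In (ii), the event $\{J>0\}$ is disjoint from its reverse, so $P(J>0)\le1-\varepsilon(\Sigma)$. For the second inequality we may assume $\av J\ge0$, replacing $J$ by $-J$ if necessary. Then
\begin{equation}
\av J^2\le\av{J\,1_{J>0}}^2\le[1-\varepsilon(\Sigma)]\av{J^2},
\end{equation}
which rearranges to the claim.

For (iii), consider $\dot\theta=\omega+\sqrt{2D}\,\xi$ on a ring, where $\xi$ is unit white noise. In the steady state $\sigma=\omega^2/D$. Let $\delta$ be the net displacement, including windings. Then $Y=\omega\delta/D$ is antisymmetric and Gaussian, with mean $\Sigma$ and variance $2\Sigma$. By Eqs.~(\ref{eq:gauss1}) and (\ref{eq:gauss2}), the three inequalities are saturated by $\tanh(Y/2)$, $Y$ and $1_{Y>0}$, respectively.
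\end{proof}

In a steady state, the case $\lambda=0$ of Eq.~(\ref{eq:key}) is a value of the known parabolic bound \cite{Pietzonka2017,Horowitz2017,Dechant2021}. Combined with the Cauchy-Schwarz inequality, it gives only $V\ge\phi(0)^2\ge e^{-\Sigma/2}$.

The quantities $\mathcal E$ and $V$ have a simple meaning. Suppose that a fair coin decides whether a trajectory is shown forward or backward, and code the direction as $\pm1$. Its conditional mean given the movie is $u$. Hence $\mathcal E$ is the least probability of guessing the direction wrongly, and $V$ is the least mean squared error. At given $\Sigma$, the drifting Brownian particle minimizes both. The function $M(\Sigma)$ is the minimum mean squared error of the binary Gaussian channel at signal-to-noise ratio $\Sigma/2$ \cite{Guo2005}.

\subsection{Markov jump processes}

For a jump process, the optimum of the short-time TUR is \cite{Otsubo2020}
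\begin{equation}
\tilde\sigma^*=\sum_{y<z}\frac{2(a-b)^2}{a+b}\le\sigma .
\end{equation}
This quantity is now called the pseudo entropy production rate, and it can replace $\sigma$ in Eq.~(\ref{eq:TUR}) for stationary currents \cite{Shiraishi2021}. We show that its initial value controls every antisymmetric observable at every later time. Let $R^*(\tau)$ be the least $R\ge0$ such that $\av J^2\le R\,\Var(J)$ for all antisymmetric observables on $[0,\tau]$.

\begin{theorem}
\label{thm:jump}
In case (B), there is a probability measure $\mu$ on $[0,\infty)$ with mean $\tilde\sigma^*/2$ such that
\begin{equation}
\frac1{1+R^*(\tau)}=\int e^{-E\tau}\mu(dE)\qquad(\tau>0).
\label{eq:cm}
\end{equation}
The function $(2/\tau)\ln[1+R^*(\tau)]$ is nonincreasing and tends to $\tilde\sigma^*$ as $\tau\to0$. In particular,
\begin{equation}
R^*(\tau)\le e^{\tilde\sigma^*\tau/2}-1 .
\label{eq:pseudo}
\end{equation}
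At every positive value of $\tilde\sigma^*\tau$, steady states come arbitrarily close to this bound.
\end{theorem}

\begin{proof}
The waiting-time factors of a path and of its reverse are equal. Hence $S$ is the sum of $F(y,z)$ over the jumps $y\to z$, in which the intermediate factors $p$ cancel. Summing Eq.~(\ref{eq:phi2}) over paths gives $\phi(\lambda)=(1,e^{-\tau H_\lambda}1)$ in $L^2(p)$, where
\begin{equation}
H_\lambda g(y)=\sum_{z\ne y}r(y,z)\left[g(y)-e^{-\zeta F(y,z)}g(z)\right].
\end{equation}
Collecting the two directions of each edge, we find
\begin{equation}
(g,H_\lambda g)=\sum_{y<z}\left|\sqrt a\,g(y)-\sqrt b\,e^{-i\lambda F(y,z)}g(z)\right|^2 .
\end{equation}
Thus $H_\lambda$ is self-adjoint and nonnegative. Its spectral measure $\mu_\lambda$ in the vector $1$ is weakly continuous in $\lambda$, and has mean $\sum_{y<z}[a+b-2\sqrt{ab}\cos\lambda F(y,z)]$.

Define the probability measure $\mu=\int\mu_\lambda\sech(\pi\lambda)\,d\lambda$. Lemma~\ref{lem:fourier} gives $1/[1+R^*(\tau)]=V$, which is Eq.~(\ref{eq:cm}). By Eq.~(\ref{eq:kernels}) and $\sech(F/2)=2\sqrt{ab}/(a+b)$, the mean of $\mu$ is
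\begin{equation}
\sum_{y<z}\left(a+b-\frac{4ab}{a+b}\right)=\frac{\tilde\sigma^*}2 .
\end{equation}
By Jensen's inequality, $(\int e^{-E\tau}d\mu)^{1/\tau}$ is nondecreasing in $\tau$. It tends to $e^{-\tilde\sigma^*/2}$ as $\tau\to0$. This proves the monotonicity and Eq.~(\ref{eq:pseudo}).

Finally, take a stationary three-state ring with forward rate $k_+$ and backward rate $k_-$. Let $J$ be the sign of the net number of forward jumps. Send $k_-\to0$ while keeping $\tilde\sigma^*=2(k_+-k_-)^2/(k_++k_-)$ fixed. Then $k_+\to\tilde\sigma^*/2$, and $J$ converges in law to a Bernoulli variable with mean $1-e^{-\tilde\sigma^*\tau/2}$. Hence $\av J^2/\Var(J)\to e^{\tilde\sigma^*\tau/2}-1$.
\end{proof}

Bounds of the same exponential form are known with the dynamical activity in the exponent \cite{Hasegawa2024}. The rate $\tilde\sigma^*/2$ is at most the activity $\sum_{y<z}(a+b)$, and it vanishes in equilibrium.

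\section{Estimators at a finite sampling interval}
\label{sec:est}

We now take $\tau$ to be the sampling interval and assume a steady state. For Langevin dynamics, the estimator of Ref.~\cite{Otsubo2020} uses a coefficient field ${\bm d}$ and the midpoint rule
\begin{equation}
J_d={\bm d}\!\left(\frac{{\bm x}_0+{\bm x}_\tau}2\right)\cdot({\bm x}_\tau-{\bm x}_0).
\label{eq:mid}
\end{equation}
For jump processes, it uses coefficients $d(y,z)=-d(z,y)$ and
\begin{equation}
J_d=\sum_{k=1}^md(y_{k-1},y_k),
\label{eq:path}
\end{equation}
where $y_0,\dots,y_m$ is a shortest path from $x_0$ to $x_\tau$ in the transition graph. We break ties so that exchanging the endpoints reverses the path. Both observables are then antisymmetric.

We study the value
\begin{equation}
\tilde\sigma_\tau[d]:=\frac{2\av{J_d}^2}{\tau\Var(J_d)}
\end{equation}
for coefficients with $0<\Var(J_d)<\infty$. For an ergodic process, this is the value measured on an infinitely long test trajectory. An excess over $\sigma$ is therefore not overfitting, and splitting the data into training and test sets does not remove it.

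\begin{theorem}
\label{thm:est}
Fix $\tau>0$ and consider steady states as in case (A).

(i) Both estimators satisfy $\tilde\sigma_\tau[d]\le2\R(\sigma\tau)/\tau$.

(ii) For stable linear Langevin dynamics with a constant positive definite diffusion matrix, the midpoint estimator satisfies $\tilde\sigma_\tau[d]\le\sigma$ for every coefficient field, linear or not.

(iii) For every $\Sigma>0$, there is a sequence of two-dimensional Langevin systems and smooth, compactly supported coefficient fields for which the midpoint estimator satisfies
\begin{equation}
\sigma\tau\to\Sigma,\qquad\tau\tilde\sigma_\tau[d]\to2\R(\Sigma).
\label{eq:sat}
\end{equation}

(iv) For every $\Sigma>0$, there is a sequence of finite jump processes and coefficients for which the shortest-path estimator satisfies Eq.~(\ref{eq:sat}).
\end{theorem}

Part (i) is a special case of Theorem~\ref{thm:main}. The other parts are proved in the next section.

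By Eq.~(\ref{eq:R1}), overestimation occurs at arbitrarily small values of $\sigma\tau$. By Eq.~(\ref{eq:R2}), however, its relative size is at most $(\sigma\tau)^2/6+O((\sigma\tau)^3)$. This holds uniformly over all systems and all coefficients, however rapidly they vary. For large $\sigma\tau$, the worst-case ratio grows exponentially. By Eq.~(\ref{eq:R3}), it already exceeds $2.6$ at $\sigma\tau=8$.

The function $\R$ is a continuous increasing bijection of $[0,\infty)$. A lower bound on $\sigma$ is therefore restored by the correction
\begin{equation}
\sigma\ge\frac1\tau\,\R^{-1}\!\left(\frac{\tau\tilde\sigma_\tau[d]}2\right).
\label{eq:corr}
\end{equation}
By (iii) and (iv), no continuous function that exceeds $\R^{-1}$ somewhere can replace it, for either estimator. The correction is monotone, so it leaves the training unchanged. For jump processes, Theorem~\ref{thm:jump} also gives
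\begin{equation}
\sigma\ge\tilde\sigma^*\ge\frac2\tau\ln\left(1+\frac{\tau\tilde\sigma_\tau[d]}2\right).
\end{equation}

\section{Analysis of three models}
\label{sec:models}

We prove parts (ii), (iii) and (iv) of Theorem~\ref{thm:est} in turn. The models correspond to the three kinds of benchmark used in Ref.~\cite{Otsubo2020}.

\subsection{Linear Langevin dynamics}

This class includes the $N$-beads models \cite{Li2019,Otsubo2020}. The variables $\bar{\bm x}=({\bm x}_0+{\bm x}_\tau)/2$ and ${\bm\Delta}={\bm x}_\tau-{\bm x}_0$ are jointly Gaussian and nondegenerate. Given $\bar{\bm x}$, the increment ${\bm\Delta}$ is Gaussian with mean ${\bm m}(\bar{\bm x})$ and constant covariance ${\bm C}>0$. Time reversal fixes $\bar{\bm x}$ and changes the sign of ${\bm\Delta}$. The formula for the divergence between Gaussians with means $\pm{\bm m}$ therefore gives
\begin{equation}
I_\tau=2\av{{\bm m}^{\mathsf T}{\bm C}^{-1}{\bm m}} .
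\end{equation}
Conditioning on $\bar{\bm x}$ gives $\av{J_d}=\av{{\bm d}^{\mathsf T}{\bm m}}$ and $\Var(J_d)\ge\av{{\bm d}^{\mathsf T}{\bm C}{\bm d}}$. By the Cauchy-Schwarz inequality,
\begin{equation}
\av{J_d}^2\le\av{{\bm d}^{\mathsf T}{\bm C}{\bm d}}\av{{\bm m}^{\mathsf T}{\bm C}^{-1}{\bm m}}\le\frac{I_\tau}2\Var(J_d).
\end{equation}
Together with Eq.~(\ref{eq:dpi}), this proves (ii).

\subsection{Mexican-hat potential with a torque}

When two points lie on a circle, the distance of their midpoint from the center determines the angle between them. A coefficient field supported inside the circle can use this information to apply a nonlinear function to the displacement. We show that this effect saturates the bound.

Write $\rho=|{\bm x}|^2$ and ${\bm x}^\perp=(-x_2,x_1)$, and let $\theta$ be the polar angle. We drive the particle by a torque, instead of the two temperatures used in Ref.~\cite{Otsubo2020}:
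\begin{equation}
\dot{\bm x}=-\nabla U+\omega{\bm x}^\perp+\sqrt{2D}\,{\bm\xi},\qquad U=A(\rho-1)^2 .
\end{equation}
The stationary density is $p\propto e^{-U/D}$ and the mean local velocity is $\omega{\bm x}^\perp$. Hence $\sigma=\omega^2\av\rho/D$. We choose $\omega=\sqrt{D\Sigma/\tau}$, so that $\sigma\tau=\Sigma\av\rho$.

We first let $A\to\infty$ at fixed $D$. Under $p$, the variable $\rho$ is a Gaussian with mean $1$ and variance $D/(2A)$, conditioned to be positive. Thus $\rho\to1$ in $L^q$ for every finite $q$, and $\sigma\tau\to\Sigma$. The probability of $|\rho-1|\ge1/4$ is exponentially small in $A$.

To find the law of the angle, fix a smooth function $0\le\chi(\rho)\le1$ that equals $1$ for $|\rho-1|\le1/4$ and vanishes for $|\rho-1|\ge1/2$. For an integer $k$, put $f=\chi(\rho)e^{ik\theta}$. The generator $\mathcal L=D\nabla^2-\nabla U\cdot\nabla+\omega\partial_\theta$ satisfies
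\begin{equation}
\mathcal Lf=(ik\omega-Dk^2)f+w_A .
\end{equation}
The remainder $w_A$ is the sum of $Dk^2(1-1/\rho)f$ and terms containing derivatives of $\chi$. The latter terms are $O(1+A)$ and are supported in $|\rho-1|\ge1/4$. Therefore $\av{|w_A|}\to0$.

Let $c(t)=\av{\overline{f({\bm x}_0)}f({\bm x}_t)}$. Dynkin's formula and stationarity give
\begin{equation}
|\dot c(t)-(ik\omega-Dk^2)c(t)|\le\av{|w_A|}.
\end{equation}
Since $c(0)\to1$, it follows that $c(\tau)\to e^{(ik\omega-Dk^2)\tau}$. The difference between $c(\tau)$ and $\av{e^{ik(\theta_\tau-\theta_0)}}$ is at most $2P(\chi\ne1)$, which tends to zero. This holds for every $k$. Modulo $2\pi$, the angle $\theta_\tau-\theta_0$ thus converges in law to a Gaussian variable $\delta$ with mean $\omega\tau$ and variance $2D\tau$.

Next put $\kappa=D/\omega$, and take ${\bm d}({\bm x})=\eta(\rho){\bm x}^\perp$ with
\begin{equation}
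\eta(\rho)=\frac{\tanh(\sqrt{1-\rho}/\kappa)}{2\sqrt{1-\rho}}\qquad(0\le\rho\le1).
\end{equation}
This expression is even in $\sqrt{1-\rho}$, so it is analytic in $\rho$ near $[0,1]$. We extend it to a smooth, compactly supported function that does not depend on $A$. Equation~(\ref{eq:mid}) becomes
\begin{equation}
J_d=\eta(|\bar{\bm x}|^2)\sqrt{\rho_0\rho_\tau}\,\sin(\theta_\tau-\theta_0),
\end{equation}
where $4|\bar{\bm x}|^2=\rho_0+\rho_\tau+2\sqrt{\rho_0\rho_\tau}\cos(\theta_\tau-\theta_0)$. As $A\to\infty$, this observable converges in law to
\begin{equation}
\eta\!\left(\cos^2\frac\delta2\right)\sin\delta=\tanh\!\left(\frac1\kappa\sin\frac\delta2\right)\cos\frac\delta2 .
\label{eq:limitJ}
\end{equation}
Its first two moments converge as well, because $\av{J_d^4}\le(\sup|\eta|)^4\av{\rho^4}$ stays bounded.

Finally, we let $D\to0$. We can write $\delta=\kappa Y$, where $Y$ is Gaussian with mean $\Sigma$ and variance $2\Sigma$, and $\kappa=\sqrt{D\tau/\Sigma}\to0$. The variable (\ref{eq:limitJ}) is bounded by $1$ and converges to $\tanh(Y/2)$. By Eq.~(\ref{eq:gauss2}), a sequence in which $D\to0$ and $A\to\infty$ sufficiently fast satisfies Eq.~(\ref{eq:sat}). This proves (iii).

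In this sequence, the displacement between snapshots tends to zero while the orbit keeps unit radius. A trajectory can therefore look finely resolved and still give a large overestimate.

\subsection{Hopping model with weak shortcuts}

We choose the time unit so that $\tau=1$, and put $\alpha=\sqrt\Sigma$. Consider a ring of $2n^2+1$ states with nearest-neighbor rates
\begin{equation}
k_\pm=n^2e^{\pm\alpha/(2n)} .
\end{equation}
Connect every other pair of distinct states by a shortcut with rate $n^{-3}$ in both directions. The stationary distribution is uniform, so the shortcuts produce no entropy. Hence $\sigma=(k_+-k_-)\alpha/n\to\Sigma$.

The transition graph is complete, so Eq.~(\ref{eq:path}) reduces to $J_d=d(x_0,x_\tau)$. We choose
\begin{equation}
d(y,z)=\tanh\frac{\alpha[z-y]}{2n},
\end{equation}
where $[z-y]$ is the representative of $z-y$ in $\{-n^2,\dots,n^2\}$.

The net number $Z$ of nearest-neighbor steps is a difference of independent Poisson variables with means $k_\pm$. By the central limit theorem, $\alpha Z/n$ converges in law to the Gaussian variable $Y$ with mean $\Sigma$ and variance $2\Sigma$. In particular, $P(|Z|>n^2)\to0$. The probability that a shortcut is used is at most $2/n$. Outside these two events, $[x_\tau-x_0]=Z$. The bounded variable $J_d$ therefore converges in law to $\tanh(Y/2)$, and Eq.~(\ref{eq:gauss2}) proves (iv).

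\section{Conclusions}
\label{sec:conc}

We have determined the largest precision that a time-antisymmetric observable can reach in a continuous-time Markov steady state with even variables and given entropy production. The extremal system is a drifting Brownian particle, which also minimizes the probability of misjudging the arrow of time. The two-point distributions that saturate the bounds from the fluctuation theorem cannot be approached by such dynamics at any fixed $\Sigma>0$. For finite jump processes, the optimized short-time TUR is twice the largest exponential growth rate of $1+R^*(\tau)$.

The estimators of Ref.~\cite{Otsubo2020} can overestimate at a finite sampling interval, and their worst case equals that of all antisymmetric observables. The excess is of second order in the entropy produced per sample when that entropy is small. Benchmarks with linear dynamics cannot reveal it for the midpoint rule, and Eq.~(\ref{eq:corr}) removes it.

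Our results do not address finite-sample errors. The proof uses time-independent dynamics and even variables, so it does not cover driving protocols or underdamped motion. The construction for jump processes uses shortcuts, and we have not decided whether shortest-path interpolation can overestimate on a ring with only nearest-neighbor transitions.

\appendix
\section{Properties of the function $\R$}

For the Gaussian variable $Y$, the observable $J=Y$ has $\av J^2/\Var(J)=\Sigma/2$. It is not proportional to $u=\tanh(Y/2)$, so the Cauchy-Schwarz inequality in Lemma~\ref{lem:fourier} is strict. This gives the left inequality in Eq.~(\ref{eq:R1}).

For the right inequality, note that $\Sigma=\int\psi(u^2)\,d\bar P$, where
\begin{equation}
\psi(v)=2\sqrt v\artanh\sqrt v=2\sum_{k\ge1}\frac{v^k}{2k-1}
\end{equation}
is increasing and strictly convex. Since $u^2$ is not constant, Jensen's inequality gives $\psi(1-M)<\Sigma=\psi(\tanh^2(s_*/2))$. Hence $1-M<\tanh^2(s_*/2)$, which is the claim.

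The probability density $\sech\pi\lambda$ has second, fourth and sixth moments $1/4$, $5/16$ and $61/64$, as can be read from Eq.~(\ref{eq:kernels}). The first three moments of $\lambda^2+1/4$ are therefore $1/2$, $1/2$ and $5/4$. Thus
\begin{equation}
M(\Sigma)=1-\frac\Sigma2+\frac{\Sigma^2}4-\frac{5\Sigma^3}{24}+O(\Sigma^4),
\end{equation}
and taking the reciprocal gives Eq.~(\ref{eq:R2}).

The bound $\sech\pi\lambda\le1$ gives $M(\Sigma)\le\sqrt{\pi/\Sigma}\,e^{-\Sigma/4}$. Rescaling $\lambda$ by $\sqrt\Sigma$ and using dominated convergence shows that the ratio of the two sides tends to $1$ as $\Sigma\to\infty$. For the other direction, let $W$ be a standard Gaussian variable. Equation~(\ref{eq:kernels}) and $\cosh x\le e^{x^2/2}$ give
\begin{align}
e^{\Sigma/4}M(\Sigma)&=\av{\sech(\sqrt{\Sigma/2}\,W)}\nonumber\\
&\ge\av{e^{-\Sigma W^2/4}}=(1+\Sigma/2)^{-1/2}.
\end{align}
This proves Eq.~(\ref{eq:R3}).

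\end{document}
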